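# A table-free proof that path consistency terminates on TCSP-like direction constraints in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Spatial Constraint Satisfaction Problem (SCSP) constrains differences of points of the plane to lie in finite unions of angular sectors. Isli's theorem states that path consistency, applied to an SCSP with $n$ variables and $h\ge1$ bounding angles, terminates after $O(hn^3)$ operations of converse, intersection and composition. We prove it with neither a composition table nor a composition rule. The only geometric step is a two-case argument, which treats open, closed, degenerate and disjunctive constraints together. Three complements are not needed for this proof. We give a corrected form of Isli's closure theorem for basic problems. We show that $O(hn^3)$ elementary steps suffice once the constraints are stored as bit vectors in angular order. We also recover decidability when the bounding directions have real algebraic coordinates.

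**Keywords:** Constraint satisfaction, Spatial reasoning, Cardinal directions, Path consistency

## 1 Introduction

Constraint propagation in a qualitative language terminates because there are only finitely many relations. A quantitative language offers no such guarantee, since composing two constraints may produce bounds that occur nowhere in the input. In Temporal Constraint Satisfaction Problems (TCSPs) [2], this causes the fragmentation of constraints into many intervals [11].

Isli [6] studies a spatial analogue of TCSPs, called SCSPs, which subsumes Frank's calculi of cardinal directions [4]. Although arbitrary angles are allowed, his main theorem [6, Theorem 2] says that path consistency needs only $O(hn^3)$ algebraic operations, for $n$ variables and $h\ge1$ angles. The counting argument is the standard one [7]. The substance of the theorem is that composition creates no new boundary directions.

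The earlier treatments known to us obtain this fact by working out what the composition is. In [6], this takes an auxiliary five-atom calculus for each angle, a sixteen-entry table most of whose entries split into subcases, and a four-case translation of sectors into half-planes. An earlier version [5] sketches a rule on the end points of the sectors instead. A referee's report appended to [6] points to a shorter route, through the Star calculi of Mitra [8], later generalised by Renz and Mitra [10]. These partition the plane by lines through a point. Two atoms then compose, in essence, to the shorter arc between them, with separate provisions for the identity, for opposite atoms and for the ends of the arc. To yield a theorem on path consistency proper, such a rule must be shown in each case to be exact, and not only a weak composition [9].

We keep the Star partition, the counting argument, and the view of composition as a sum of sets, which is familiar from TCSPs. Our contribution is the argument of Section 3.2. It shows directly that a composition which meets a cell of the partition contains that cell. It never determines which cells are met, and never splits the two relations into atoms or basic constraints.

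## 2 Constraint satisfaction problems

A binary constraint satisfaction problem (CSP) has variables $x_1,\dots,x_n$, ranging over a universe, and constraints $R(x_i,x_j)$, where $R$ is a binary relation. It is *consistent* if some assignment satisfies all the constraints. Converse and composition have their set-theoretic meanings:
$$R^\smile=\{(b,a):(a,b)\in R\},\qquad R\circ S=\{(a,c):(a,b)\in R\text{ and }(b,c)\in S\text{ for some }b\}.$$

### 2.1 Constraint matrices

We take a CSP to be given by its matrix of *labels* $B_{ij}$, with $B_{ji}=B_{ij}^\smile$. The label $B_{ij}$ is the intersection of all the constraints on $(x_i,x_j)$, and is universal if there are none. Diagonal labels are also intersected with the identity. A *refinement* is obtained by replacing labels with subsets of them.

### 2.2 Path consistency

A matrix is *path consistent* if no label is empty and $B_{ik}\subseteq B_{ij}\circ B_{jk}$ for all distinct $i,j,k$. The *revision* $(i,j,k)$ is
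$$B_{ik}\leftarrow B_{ik}\cap(B_{ij}\circ B_{jk}),\qquad B_{ki}\leftarrow B_{ik}^\smile .$$

The usual procedure starts with all pairs $\{i,j\}$, $i\neq j$, in a queue. It repeatedly removes a pair $\{i,j\}$ and performs the revisions $(i,j,k)$ and $(j,i,k)$ for every other index $k$. A pair whose label changes is put back in the queue. The procedure stops when the queue is empty, or reports inconsistency as soon as a label is empty.

An inclusion enforced by a revision can fail again only if a label on its right-hand side shrinks, and that pair is then queued. So an empty queue means that the matrix is path consistent. Revisions preserve all solutions and, by monotonicity, all path consistent refinements. The output is therefore the largest such refinement.

## 3 Spatial Constraint Satisfaction Problems (SCSPs)

We identify a set $R\subseteq\mathbb R^2$ with the relation $\{(x,y):x-y\in R\}$. A *sector* is the set of nonzero vectors whose direction lies in an anticlockwise interval from $\alpha$ to $\beta$, of length less than $\pi$, with or without the apex $0$. Each end of the interval may be open or closed. A *basic relation* is a sector or the equality relation $\{0\}$.

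In [6], the apex is included exactly when both ends are closed. We allow either choice, because $(0,\frac\pi2]\cap[\frac\pi2,\pi)$ is already a half-line without its apex.

**Definition 1 (SCSP).** An SCSP is a CSP over $\mathbb R^2$ whose constraints are finite unions of basic relations. The set of angles occurring as bounds in the constraints of an SCSP $P$ is denoted by $\mathit{HOLES}(P)$.

Unary constraints are made binary by adding a variable for the origin. We write $h=|\mathit{HOLES}(P)|$. If no angle occurs, we count $0$ as a hole, so that $h\ge1$.

Draw the line through $0$ in each direction of $\mathit{HOLES}(P)$. These lines partition the plane into at most $4h+1$ *cells*: the origin, at most $2h$ open half-lines, and at most $2h$ open regions between consecutive half-lines, which we call *gaps*. Every cell is convex. Every cell is also a *cone*, by which we mean a set closed under multiplication by positive scalars.

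Call a set *regular* if it is a union of cells. The initial labels of $P$ are regular. We show that the three operations preserve regularity.

### 3.1 The converse of a regular relation

The converse of $R$ is $-R$. The map $z\mapsto-z$ preserves each of the lines, and so permutes the cells. Hence the converse of a regular relation is regular.

### 3.2 The composition of two regular relations

Since $x-z=(x-y)+(y-z)$, and $y$ ranges over the whole plane,
$$R\circ S=R+S=\{u+v:u\in R,\ v\in S\}.$$

Let $R$ and $S$ be regular. Suppose that a cell $C$ contains $u+v$, with $u\in R$ and $v\in S$, and let $w$ be any point of $C$. We show that $w\in R+S$.

If $C$ is the origin or a half-line, this holds because $R+S$ is a cone. So let $C$ be a gap.

1. **One of $u,v$ lies in $C$**, say $u$. Then $C\subseteq R$. As $C$ is open, $w-\varepsilon v\in C$ for small $\varepsilon>0$. Hence
$$w=(w-\varepsilon v)+\varepsilon v\in R+S.$$

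2. **Neither lies in $C$.** Then $C$ contains no nonnegative multiple of $u$ or of $v$. In particular, $u$ and $v$ are linearly independent, since otherwise $u+v$ would be a nonnegative multiple of the longer one. Those multiples therefore form the boundary of the open wedge
$$W=\{su+tv:s,t>0\}\subseteq R+S.$$
The segment from $u+v\in W$ to $w$ stays in $C$, so it never meets this boundary. Hence $w\in W$.

We have proved the following.

**Lemma 1.** *The composition of two regular relations is regular.*

### 3.3 The intersection of two regular relations

The cells are disjoint, so the intersection of two regular relations is the union of their common cells. Consequently, **every label remains regular throughout path consistency**.

Before counting revisions, we settle the closure question of [6, Theorem 1], on which the count does not depend. Negation, addition and intersection preserve convexity, so if all labels are initially convex cones, they remain so. If a convex cone lies in a sector, its directions form an interval, because the sector has angle less than $\pi$. Such a cone is thus empty or basic. Since basic relations and the universal relation are convex cones, we obtain:

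**Theorem 1.** *If all labels of an SCSP are convex, path consistency keeps them convex, and each initially basic label stays basic (with or without its apex) unless it becomes empty. In particular, a problem with a basic label on every pair keeps this form unless inconsistency is detected.*

In [6], closure is asserted for problems whose labels are basic or universal. That version does not hold. The constraints $[0,0](x,y)$ and $[\pi,\pi](y,z)$ give the pair $(x,z)$ the whole horizontal axis as its label, which is neither basic nor universal.

### 3.4 Qualitative behaviour of path consistency

Let $P$ be any SCSP. Each label is at all times a union of at most $4h+1$ cells, and each change removes at least one cell. A label can therefore change at most $4h$ times without becoming empty. So each of the $n(n-1)/2$ pairs enters the queue at most $4h+1$ times. Each removal from the queue causes at most $2(n-2)$ revisions. Multiplying these numbers completes the proof of the main theorem.

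**Theorem 2.** *On any SCSP $P$ with $n$ variables and $h=|\mathit{HOLES}(P)|\ge1$, path consistency terminates after at most*
$$(4h+1)\,n(n-1)(n-2)$$
*revisions, hence after $O(|\mathit{HOLES}(P)|\times n^3)$ operations of converse, intersection and composition.*

### 3.5 Counting elementary steps

Theorem 2 counts algebraic operations, as [6] does. For implementation purposes, we add that the same bound can be reached in elementary steps.

Store a regular set as one bit per cell, in angular order, and rotate the plane so that one of the lines is horizontal. For $p\in[0,\pi)$, let $d_p=(\cos p,\sin p)$. Put $R^\pm=\{p:\pm d_p\in R\}$, and let $R^0$ be $[0,\pi)$ if $0\in R$ and empty otherwise. For $X\subseteq[0,\pi)$, let ${\uparrow}X$ (resp. ${\downarrow}X$) consist of the angles in $[0,\pi)$ strictly above (resp. below) some member of $X$. We claim that $(R+S)^+=F(R,S)\cup F(S,R)$, where
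$$F(R,S)=\big(R^+\cap(S^+\cup S^-\cup S^0)\big)\ \cup\ \big({\uparrow}R^+\cap{\downarrow}S^+\big)\ \cup\ {\uparrow}\big(R^+\cap{\uparrow}S^-\big)\ \cup\ {\downarrow}\big(R^+\cap{\downarrow}S^-\big).$$

Consider the ways of writing $d_r=u+v$, up to exchanging the summands. If they are dependent, one is a positive multiple of $d_r$, and the other may be a positive, negative or zero multiple. This gives the first term. If they are independent, then $u=\pm sd_p$ and $v=\pm td_q$, with $s,t>0$ and $p,q,r$ distinct.

- The equation $d_r=sd_p+td_q$ is solvable exactly when $r$ lies between $p$ and $q$. This gives the second term.
- The equation $d_r=sd_p-td_q$ is solvable exactly when $p$ lies between $q$ and $r$. This gives the last two terms.
- Two minus signs are impossible, as the second coordinate would be negative.

This proves the claim. The remaining bits are given by $(R+S)^-=((-R)+(-S))^+$, and by the fact that $0\in R+S$ exactly when $R$ meets $-S$.

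A cell belongs to ${\uparrow}X$ exactly when an earlier cell belongs to $X$, or it is itself a gap belonging to $X$. So ${\uparrow}$, and likewise ${\downarrow}$, is computed by a running OR. Composition is thus computed by a circuit of $O(h)$ binary AND and OR gates.

We now propagate as in linear-time Horn satisfiability [3]. Let $B_{ij}$ and $B_{ji}$ share their bits, through opposite cells. For each triple of distinct indices, build and evaluate the circuit for $B_{ij}+B_{jk}$. Whenever an output is $0$, clear the corresponding bit of $B_{ik}$. Whenever a bit or a gate drops to $0$, re-evaluate the gates it feeds.

Values only decrease, so each of the $O(hn^3)$ wires carries at most one change. A cell is deleted only if a revision would delete it, and at the end all the inclusions of Section 2.2 hold. This gives:

**Proposition 1.** *Given the labels as bit vectors in angular order, $O(hn^3)$ steps of a unit-cost random access machine suffice to compute the largest path consistent refinement, or to find that there is none.*

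### 3.6 Translating cells into linear inequalities

The decision procedure of [6] can be run on the same cells. Assume that each hole is given by a direction vector with real algebraic coordinates, so that exact arithmetic is available. This covers Frank's calculi. Membership of $z$ in a cell is expressed by:

- $z=0$, for the origin;
- $\det(a,z)=0$ and $a\cdot z>0$, for the half-line through $a$;
- $\det(a,z)>0$ and $\det(z,b)>0$, for the gap running anticlockwise from $a$ to $b$.

Suppose that no label is empty. For each $i<j$, choose a cell of $B_{ij}$ and impose its conditions on $z=x_i-x_j$. The SCSP is consistent exactly when one of these finitely many systems has a solution.

Each system is homogeneous, so by scaling we may replace every "$>0$" with "$\ge1$". The Simplex algorithm with an anticycling rule [1] then decides whether it is solvable. Choosing a cell keeps the labels regular, so path consistency can filter every node of this search within the bound of Theorem 2.

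**Corollary 1.** *Consistency is decidable for SCSPs whose bounding directions are given by vectors with real algebraic coordinates.*

## 4 Summary

We have derived Isli's bound of $O(hn^3)$ algebraic operations from one property of a finite set of lines through the origin of the plane: a sum of two unions of cells is a union of cells. The property follows from a small perturbation when a summand lies in the gap under consideration, and from a wedge covering that gap otherwise. An explicit description of composition is needed only for implementation.
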